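# Looking Back to Defer: The Optimal Expert Cost of Stopping Error Propagation in Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

In token-level learning to defer, an expert supplies some tokens of an autoregressive prediction so that early errors do not spread. The guarantees of Rayan and Tewari for this setting assume teacher forcing, under which errors cannot spread. We determine how many expert tokens are needed at deployment. Suppose that a predictor makes $m$ teacher-forced errors on a sequence of length $L$ and has sensitivity at most $D$, as when each prediction reads at most $D$ earlier tokens. Suppose that the expert remains correct on contexts with at most $\Gamma$ wrong tokens. The minimax number of expert calls needed to generate the sequence with at most $E\le L/6$ errors is

$$
\Theta\Big(\min\Big\{L,\ \sqrt{mDL}+\frac{mL}{1+\min\{E,\Gamma\}}\Big\}\Big).
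$$

An efficient streaming rule attains this rate without retraining, by deferring on earlier tokens of its own context. Looking back is necessary. Every system that consults the expert from left to right, including whole, one-time and token-level deferral, needs $\Omega(L)$ calls in the worst case, even when $m=D=2$.

## 1 Introduction

Learning to defer (L2D) pairs a cheap model with a costly expert and decides which of them should answer (Madras et al., 2018; Mozannar and Sontag, 2020). For long outputs, handing over the whole prediction is wasteful. Rayan and Tewari (2025) therefore introduced *partial* deferral, in which the expert supplies selected tokens or completes a suffix. A main motivation is error propagation: a well-placed expert token may save many later predictions.

Their token-level consistency and generalization theorems concern a teacher-forced risk, in which earlier mistakes have already been corrected. At deployment, one missed error can corrupt everything after it. A teacher-forced error rate $\eta$ then guarantees only a deployed rate of $\min\{1,\eta L\}$, and this order is tight (Ross and Bagnell, 2010). The motivating question thus remains: *how many expert tokens does it take to turn accuracy under teacher forcing into accuracy at deployment?*

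We answer it up to constant factors. The answer requires a different kind of partial deferral, which we call *look-back* deferral. The system spot-checks its tokens. When a check fails, it asks the expert about the earlier tokens on which the failed prediction depended, and follows the wrong ones toward their source. It then repairs its context and continues, without changing any token already emitted.

Our contributions are as follows.

- **A guarantee independent of length.** Look-back deferral keeps the deployed error rate below $\varepsilon$ while deferring an $O(\sqrt{\eta D}+\eta/\varepsilon)$ fraction of the tokens, provided the expert tolerates $\varepsilon L$ wrong tokens in its context. The predictor need not recover from its own errors, and its chains of dependence may be arbitrarily long. The rule can be wrapped around a trained rejector.
- **Matching lower bounds.** The dependence on length, teacher-forced error, sensitivity, target accuracy and expert tolerance is optimal, with no logarithmic gap. In particular, the worst-case deferral curve has a threshold. The error stays constant until the deferred fraction reaches order $\sqrt{\eta D}$.
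- **A separation from existing protocols.** Systems that cannot look back need a constant fraction of expert tokens in the worst case, even if they know the data distribution.

## 2 Background

### 2.1 Token-level deferral and teacher forcing

Fix an input $x$ and omit it from the notation. Let $y\in\mathcal V^L$ be the target sequence. A *context* for position $j$ is any $z\in\mathcal V^{j-1}$, and its position $i$ is *wrong* if $z_i\ne y_i$. We combine a predictor $h$ and a rejector $r$ into one map,

$$
g_j(z)=\begin{cases}\bot & \text{if } r_j(z)\ge 0,\\ h_j(z)&\text{otherwise,}\end{cases}
$$

where $\bot$ requests a deferral. Without a rejector, $g=h$. The teacher-forced errors and deferrals are

$$
M=\{j: g_j(y_{<j})\notin\{\bot,y_j\}\},\qquad K=\{j:g_j(y_{<j})=\bot\}. \tag{1}
$$

Take the 0–1 token loss, a constant price $c\in(0,1)$, and an expert that is correct on true prefixes. The token-level loss of Rayan and Tewari (2025) is then exactly $(|M|+c|K|)/L$. We instead count the expert calls actually made and the *errors* $|\{j:\hat y_j\ne y_j\}|$ of the sequence $\hat y$ actually generated.

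### 2.2 Sensitivity and tolerance

**Definition 2.1 (Sensitivity).** The map $g$ has *sensitivity at most $D$*, for an integer $D\ge1$, if it comes with distributions $\pi_j(\cdot\mid z)$ on $\{1,\dots,j-1\}$ such that

$$
g_j(z)\ne g_j(z')\quad\Longrightarrow\quad \pi_j(\{i:z_i\ne z'_i\}\mid z)\ge 1/D .
$$

We call $\pi_j(\cdot\mid z)$ the *blame distribution*.

This is the notion of fractional certificate complexity (Tal, 2013; Gilmer et al., 2016). If $g_j$ reads at most $D$ tokens, chosen adaptively and at any distance, the uniform distribution on those tokens works. Corollary 3.5 treats predictors that read their entire context.

**Definition 2.2 (Tolerance).** An expert $e$ is *$\Gamma$-tolerant* if $e_j(z)=y_j$ whenever $z$ has at most $\Gamma$ wrong positions. It is *infallible* if $\Gamma=\infty$.

The case $\Gamma=0$ says only that $y$ is the sequence the expert would write alone. An annotator who labels tokens directly from $x$ has $\Gamma=\infty$. If the annotator's labels differ from the ground truth, our bounds measure distance to those labels.

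### 2.3 The deferral budget

A *system* is a randomized procedure that knows $g$ and $\pi$, calls the expert at positions and contexts of its choice, and outputs $\hat y$. Only expert calls are charged. A system is *forward-only* if the positions of its calls never decrease. Whole, one-time and token-level deferral are all forward-only.

**Definition 2.3 (Minimax budget).** Let $Q(L,m,D,\Gamma,E)$ be the least $q$ with the following property. For every finite vocabulary and every predictor $g=h$ of sensitivity at most $D$, some system with at most $q$ calls makes at most $E$ errors with probability at least $2/3$. This must hold for every $y$ with $|M|\le m$ and every $\Gamma$-tolerant expert. Define $Q_{\rm fwd}$ in the same way for forward-only systems.

**Theorem 2.4.** *For integers $D\ge4$, $2\le m\le L/16$ and $0\le E\le L/6$, and for every $\Gamma\in\{0,1,\dots,\infty\}$,*

$$
Q=\Theta\Big(\min\Big\{L,\ \sqrt{mDL}+\frac{mL}{1+\min\{E,\Gamma\}}\Big\}\Big),
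\qquad \frac L5\le Q_{\rm fwd}\le L .
$$

*The implied constants are absolute.*

The term $\sqrt{mDL}$ is the cost of repairing errors, and the other term is the cost of detecting them. Section 3 gives the upper bound and Section 4 the lower bounds. Appendix C combines them.

## 3 Look-back partial deferral

The rule has a checking rate $\alpha\in(0,1]$. It maintains a draft $z$, a current position $j$, and a set $P$ of *pinned* positions at which the expert's token will always be used. The operation $\mathrm{Ask}(i)$ calls $e_i(z_{<i})$ the first time it is used at position $i$, and returns the stored answer afterward.

**Look-back deferral.** Put each position in a set $S$ independently with probability $\alpha$. Set $\beta=\alpha/(2D)$, $P=\emptyset$ and $j=1$. While $j\le L$:

1. If $j\in P$, set $z_j=\mathrm{Ask}(j)$.
2. Otherwise, if $g_j(z_{<j})=\bot$, set $z_j=\mathrm{Ask}(j)$ and pin $j$. With probability $\beta$, run $\mathrm{Trace}(j)$.
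3. Otherwise, set $z_j=g_j(z_{<j})$. If $j\in S$ and $\mathrm{Ask}(j)\ne z_j$, pin $j$ and run $\mathrm{Trace}(j)$.
4. If some pinned $i\le j$ has $z_i\ne\mathrm{Ask}(i)$, rewind $j$ to the least such $i$. If there is none, emit $\hat y_j=z_j$ unless position $j$ was emitted before, and increase $j$ by one.

**Trace$(j)$.** Start at $u=j$ with $2D$ credits. While credit remains and $u>1$, spend one credit to draw $i\sim\pi_u(\cdot\mid z_{<u})$. If $\mathrm{Ask}(i)\ne z_i$, pin $i$, move to $u=i$, and gain $2D$ credits. A trace does not alter the draft.

The traces in Step 2 are needed because a corrupted context can cause needless deferrals as well as wrong tokens.

### 3.1 Error and cost bounds

The analysis uses less than Definition 2.1. Write $b_j(z)=\pi_j(\{i:z_i\ne y_i\}\mid z)$ for the blame on wrong positions, with $b_1=0$.

**Assumption 3.1.** There are sets of positions $M$ and $K$ such that, whenever $b_j(z)<1/D$,

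$$
g_j(z)\notin\{\bot,y_j\}\ \Rightarrow\ j\in M,\qquad g_j(z)=\bot\ \Rightarrow\ j\in K .
$$

If $g$ has sensitivity at most $D$, this holds for the sets in (1), since $b_j(z)<1/D$ forces $g_j(z)=g_j(y_{<j})$.

Call position $u$ *suspect* if $z_u\ne y_u$, or if $g_u(z_{<u})=\bot$ and $u\notin K$. Call a trace *productive* if it starts at, or moves to, a wrong position in $M$.

**Lemma 3.2.** *Suppose that Assumption 3.1 holds and the expert is infallible. When a trace first stands at a suspect position, its conditional probability of being productive is at least $1/2$.*

**Theorem 3.3.** *Suppose that Assumption 3.1 holds with $|M|\le m$ and $|K|=k$. With an infallible expert, look-back deferral satisfies*

$$
\mathbb E[\text{errors}]\le\frac{2m}{\alpha},\qquad
\mathbb E[\text{expert calls}]\le k+2\alpha L+\frac{8Dm}{\alpha}.
$$

*It evaluates $g$ at most $(2m+1)L$ times in expectation. With a $\Gamma$-tolerant expert, the run is identical except with probability at most $2m/(\alpha(\Gamma+1))$. If $\alpha(\Gamma+1)\ge4m$, this probability is also at most $e^{-\alpha(\Gamma+1)/16}$.*

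A repair can make previously correct tokens wrong, so the draft need not improve monotonically. The proof instead counts the positions that are *ever* wrong. Each of them starts a productive trace with probability at least $\alpha/2$, and there are at most $m$ such traces. One checking set therefore pays for all the repairs. The proofs are in Appendices A.1 and A.2.

### 3.2 From teacher-forced risk to deployed risk

Now let $(x,y)$ be random and the expert infallible. Put $\eta=\mathbb E|M|/L$ and $\kappa=\mathbb E|K|/L$, and assume $\eta>0$. Define

$$
\mathcal R_{\rm Deploy}=\frac1L\,\mathbb E[\text{errors}+c\cdot\text{expert calls}].
$$

**Corollary 3.4.** *Suppose that Assumption 3.1 holds almost surely, and take $\alpha=\min\{1,\sqrt{(1+4cD)\eta/c}\}$. Then*

$$
\mathcal R_{\rm Deploy}\le c\kappa+4\sqrt{c(1+4cD)\,\eta}.
$$

*In particular, if $g$ has sensitivity at most $D$ and teacher-forced risk $\mathcal R_{\rm Token}=\eta+c\kappa$, then*

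$$
\mathcal R_{\rm Deploy}\le\mathcal R_{\rm Token}+4\sqrt{c(1+4cD)\,\mathcal R_{\rm Token}} .
$$

Bounds on teacher-forced risk, such as those of Rayan and Tewari (2025), thus become deployment guarantees with no factor of $L$. The deferrals that the rejector makes under teacher forcing are charged with coefficient one.

The next result covers confidence-based rejectors. Let $h_j(z)$ maximize logits $f_j(z)\in\mathbb R^{\mathcal V}$, and let $\gamma_j(z)$ be the gap between the two largest logits.

**Corollary 3.5.** *Suppose that weights $a_{ji}(z)\ge0$ satisfy $\sum_i a_{ji}(z)\le\Lambda$, with $\Lambda>0$, and*

$$
\|f_j(z)-f_j(z')\|_\infty\le\sum_{i:z_i\ne z_i'}a_{ji}(z)\quad\text{for all }z,z'.
$$

*Defer when $\gamma_j(z)<\tau$, and take blame proportional to $a_{ji}(z)$. Then Theorem 3.3 and the first bound of Corollary 3.4 hold with $D=\lceil4\Lambda/\tau\rceil$ and*

$$
K=\{j:\gamma_j(y_{<j})<3\tau/2\},\qquad
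M=\{j:h_j(y_{<j})\ne y_j,\ \gamma_j(y_{<j})\ge\tau/2\}.
$$

Here only *confident* teacher-forced errors enter the square root. Both corollaries are proved in Appendix A.3.

## 4 Limits of partial deferral

Each of the next three theorems gives a predictor and a distribution over targets. The system may know both and use unlimited computation. The bounds therefore also apply to Bayes-optimal rejectors.

### 4.1 Forward-only deferral

**Theorem 4.1.** *For $L\ge32$, there are a predictor of sensitivity at most $2$ and a distribution over targets with $|M|=2$ such that the following holds. Every forward-only system with at most $L/5$ calls to an infallible expert makes more than $L/6$ errors with probability at least $0.49$.*

In the construction, the second half of the sequence depends on one early token, whose location is announced only after it has passed. See Appendix B.2.

### 4.2 The cost of repair

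**Theorem 4.2.** *For $D\ge4$ and $1\le m\le L/16$, there are a predictor and a distribution over targets with $|M|=m$ such that the following holds. Each prediction reads a fixed set of at most $D$ positions, and every system with at most*

$$
10^{-4}\min\{L,\sqrt{mDL}\}
$$

*calls to an infallible expert makes more than $L/6$ errors with probability at least $0.49$.*

It is not enough to make the original errors hard to find. A system can repair the output without finding them, by asking for any set of tokens that separates them from their consequences. A long hidden chain, for instance, is cut by one call at its end.

We therefore let each error spread along a hidden binary tree whose branches halve in length at every split. Near the leaves, wrong tokens are easy to find, but each controls little of the output. Near the root, they control much more and are proportionally harder to find. The proof, in Appendix B.3, treats all these scales at once.

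### 4.3 The cost of detection

**Theorem 4.3.** *Let $2\le m\le L/16$, $E\le L/6$ and $B=\min\{E,\Gamma\}$. There are a predictor of sensitivity $1$ and a distribution over targets with $|M|=m$, each with a $\Gamma$-tolerant expert, such that the following holds. Every system with at most $mL/(512(2B+m))$ calls makes more than $E$ errors with probability at least $0.49$.*

Tolerance is thus necessary: if $\Gamma=O(m)$, the worst-case budget is $\Omega(L)$. See Appendix B.4.

### 4.4 Influence of the vocabulary

The constructions above use very large vocabularies. Small ones suffice when access to the predictor is limited.

**Proposition 4.4.** *Suppose that the system knows the blame distributions but accesses the predictor only through at most $T$ evaluations. Then Theorems 4.1–4.3 hold for a random predictor over a vocabulary of size $200(L^2+T)+1$, with $0.48$ in place of $0.49$.*

The proof is in Appendix B.5. Look-back deferral uses only this kind of access, with $T\le L(L+1)$. It is therefore also optimal among such systems over vocabularies of polynomial size.

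For small vocabularies, some restriction on access or computation is unavoidable, by the standard label-efficient halving argument (Helmbold and Panizza, 1997). At most $(L|\mathcal V|)^m$ sequences have $|M|\le m$. Check each position with an infallible expert with probability $\alpha$, and predict by plurality among the sequences consistent with earlier checks. Each checked mistake halves this set, so the expected number of errors is at most $m\log_2(L|\mathcal V|)/\alpha$. This method enumerates exponentially many sequences, and Proposition 4.4 rules out an efficient black-box replacement.

## 5 Related Works

*Partial deferral.* The closest work is Rayan and Tewari (2025), from which we take the setting and the teacher-forced risk. Speculative decoding and speculative cascades (Leviathan et al., 2023; Narasimhan et al., 2024) also revise drafts, but they evaluate the expert at every position. In selective imitation learning (Goel et al., 2026), the learner may stop a trajectory rather than repair it.

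*Compounding errors* are usually addressed during training (Ross and Bagnell, 2010; Bengio et al., 2015). DAgger removes the extra horizon factor through interactive training, under a recoverability condition (Ross et al., 2011). Foster et al. (2024), Rohatgi et al. (2025) and Jiang et al. (2026) study how much error amplification a learning algorithm must incur. We hold the predictor fixed and determine the expert cost at inference time.

*Label-efficient prediction* (Helmbold and Panizza, 1997; Cesa-Bianchi et al., 2005) supplies the idea of random checks and the inverse tradeoff between checks and mistakes. Section 4.4 describes what it gives here.

*Local search.* Sampling at random and then descending is due to Aldous (1983). Applying that method separately to each error gives order $m\sqrt{DL}$, which exceeds $L$ for long sequences at any fixed error rate. Our length-independent rate comes from sharing the checks across repairs. The credit rule follows the use of biased walks in noisy search (Feige et al., 1994). Hidden walks and layered walks are standard in local-search lower bounds (Aaronson, 2006; Zhang, 2009; Brânzei et al., 2024). Those bounds concern finding an endpoint, whereas Theorem 4.2 must exclude every way of repairing the output.

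*Diagnosis.* Following wrong values backward with an oracle is the basis of algorithmic debugging (Shapiro, 1983). Li et al. (2026) locate faulty reasoning steps by group testing, with a verifier that judges whole intervals. Our expert returns one token per call.

## 6 Discussion

We have characterized the expert cost of removing error propagation. A vanishing fraction of expert tokens suffices when $\eta D$ is small and both the allowed error and the expert's tolerance are large compared with $m$. Achieving this requires calls about earlier tokens. The results are worst-case, so they are compatible with empirical gains from forward-only rejectors on tasks whose errors are predictable.

The model measures token errors against one target, assumes access to blame distributions, and does not charge for regenerating the draft. We have not measured sensitivity or tolerance in trained language models. Natural next questions concern tasks with many acceptable outputs, real-valued errors that grow gradually, and limits on the number of rounds with the expert.

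## A Proofs for Section 3

Assume an infallible expert until stated otherwise. At the start of each iteration, every $i<j$ is either pinned with $z_i=y_i$, or unpinned with $z_i=g_i(z_{<i})$. This follows by induction, since Step 4 rewinds to the first pinned position that is wrong.

Each rewind follows a new pin, so there are at most $L$ rewinds. Each productive trace pins a new member of $M$, so at most $|M|$ traces are productive.

### A.1 Proof of Lemma 3.2

When the trace first stands at a suspect position, it has just started or just moved. It therefore holds at least $2D$ credits.

Every position to which it moves is wrong. Until the trace is productive, its current position $u$ is thus either a deferral outside $K$ or a wrong position outside $M$. In the latter case $g_u(z_{<u})=z_u\notin\{\bot,y_u\}$. In both cases Assumption 3.1 gives $b_u(z_{<u})\ge1/D$. Hence $u>1$, and each draw finds a wrong position with probability at least $1/D$.

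Let $C_t$ be the credit after $t$ further draws, stopped when the trace becomes productive or its credit reaches zero. Before stopping,

$$
\mathbb E\big[e^{-C_{t+1}/(2D)}\mid\text{past}\big]
\le e^{-C_t/(2D)}\,e^{1/(2D)}\Big(1-\frac{1-e^{-1}}{D}\Big)
\le e^{-C_t/(2D)},
$$

because $1-e^{-1}>1/2$. A trace makes at most $2DL$ draws, so optional stopping applies. The probability that the credit runs out first is at most $e^{-C_0/(2D)}\le e^{-1}<1/2$. ∎

### A.2 Proof of Theorem 3.3

Let $N$ be the number of traces that ever stand at a suspect position. At most $m$ traces are productive, so Lemma 3.2 gives $\mathbb EN\le2m$.

Let $W$ be the set of positions that ever receive a wrong value in Step 3. Let $Z$ be the set of positions outside $K$ at which Step 2 is executed.

Until position $i$ first receives a wrong value, its membership in $S$ has no effect on the draft, the pins or the current position. The events $\{i\in W\}$ and $\{i\in S\}$ are therefore independent. Each member of $W\cap S$ starts a trace at a suspect position. Each member of $Z$ does so with probability $\beta$, using a fresh coin. Consequently,

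$$
\alpha\,\mathbb E|W|+\beta\,\mathbb E|Z|\le\mathbb EN\le2m. \tag{2}
$$

*Errors.* Every wrong emitted token has its position in $W$. The error bound follows from (2).

*Expert calls.* Step 3 makes at most $|S|$ calls outside traces. Step 2 makes at most $k+|Z|$ calls outside traces, and starts at most $\beta(k+\mathbb E|Z|)$ traces in expectation. Steps 1 and 4 use stored answers.

Every call inside a trace spends a credit. Credits are issued in batches of $2D$, either when Step 2 starts a trace or when a wrong position is newly pinned. The latter happens at most $|W|$ times. Since $2D\beta=\alpha\le1$ and $k\le L$,

$$
\begin{aligned}
\mathbb E[\text{calls}]
&\le\alpha L+(1+\alpha)(k+\mathbb E|Z|)+2D\,\mathbb E|W|\\
&\le k+2\alpha L+\frac{4D}{\alpha}\big(\beta\,\mathbb E|Z|+\alpha\,\mathbb E|W|\big)
\le k+2\alpha L+\frac{8Dm}{\alpha}.
\end{aligned}
$$

*Evaluations.* Each rewind follows a trace counted by $N$. There are at most $L$ evaluations of $g$ between rewinds, and so at most $(N+1)L$ in total.

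*Tolerant experts.* Run the rule with both experts, using the same randomness. In the infallible run, every wrong position of every submitted context lies in $W$. If $|W|\le\Gamma$, the two runs coincide. Markov's inequality and (2) give the first probability bound.

For the second, regard each new member of $W$ as a trial, which succeeds if it starts a productive trace. Reveal its membership in $S$ only at that moment. Each trial succeeds with conditional probability at least $\alpha/2$, and its outcome is known before the next trial. There are at most $m$ successes. Therefore

$$
\Pr(|W|>\Gamma)\le\Pr\big(\mathrm{Bin}(\Gamma+1,\alpha/2)\le m\big)\le e^{-\alpha(\Gamma+1)/16}
$$

when $\alpha(\Gamma+1)\ge4m$, by the Chernoff bound. ∎

### A.3 Proofs of Corollaries 3.4 and 3.5

Apply Theorem 3.3 with $m=|M|$ and average over $(x,y)$. This gives

$$
\mathcal R_{\rm Deploy}\le c\kappa+2c\alpha+\frac{2(1+4cD)\eta}{\alpha}.
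$$

If the chosen $\alpha$ is below one, substitution proves the first bound of Corollary 3.4. If $\alpha=1$, the rule makes no errors and at most $L$ calls, so its risk is at most $c\le\sqrt{c(1+4cD)\eta}$. The second bound follows because $\eta$ and $c\kappa$ are both at most $\mathcal R_{\rm Token}$.

For Corollary 3.5, choose the blame arbitrarily if all weights vanish. If $b_j(z)<1/D$, then

$$
\|f_j(z)-f_j(y_{<j})\|_\infty\le\Lambda b_j(z)\le\tau/4 .
$$

Every difference of two logits thus changes by at most $\tau/2$ between $z$ and $y_{<j}$. A deferral at $z$ implies $\gamma_j(y_{<j})<3\tau/2$, so $j\in K$. A token predicted without deferral at $z$ also wins at $y_{<j}$, with margin at least $\tau/2$. If that token is wrong, then $j\in M$. This verifies Assumption 3.1. ∎

## B Proofs for Section 4

### B.1 Hidden forests

Fix an integer $R\ge200L^2$. A *hidden forest* is a rooted forest with the following data.

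- Each node $u$ has a *cell* $C_u$ of positions. Cells are disjoint, and a parent's cell precedes those of its children.
- Each node has a random *location* $A_u\in C_u$ and a *label* $\sigma_u$. Labels are uniform on $\{1,\dots,R\}$ and independent of each other and of all locations.
- Each position $j$ in a non-root cell has a fixed *read set* $N(j)$ of at most $D$ positions in the parent's cell. The parent's location always belongs to $N(A_u)$.

The *record* of $u$ lists the locations and labels of $u$ and all its descendants. Its label is $\sigma_u$. The vocabulary consists of $0$ and all possible records. The target has the record of $u$ at $A_u$, for each $u$, and is $0$ elsewhere.

At $j\in C_u$, with $u$ not a root, the predictor reads $N(j)$. It takes the first record for the parent of $u$ that locates $u$ at $j$, and outputs the part describing $u$ and its descendants. If there is no such record, it outputs $0$. At all other positions it outputs $0$. Uniform blame on the read sets gives sensitivity at most $D$, and $M$ is exactly the set of root locations.

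In this subsection the expert is infallible. A call *hits* $u$ if it is made at $A_u$. A node is *exposed* if it or one of its ancestors has been hit. A string *guesses* $u$ if its token at $A_u$ has label $\sigma_u$.

**Lemma B.1.** *Suppose that a system computes at most $L+1$ strings. With probability at least $0.99$, none of them guesses a node that is unexposed at the end of the run.*

*Proof.* Condition on the locations, the system's coins and all answers. Changing the labels of unexposed nodes changes no answer, so those labels remain uniform. There are at most $L$ nodes. A union bound gives failure probability at most $L(L+1)/R\le0.01$. ∎

**Lemma B.2.** *Let $U$ be a random set of nodes, closed under taking ancestors and independent of the target and the system's coins. Suppose that, for each value of $U$, numbers $p_U(u)$ satisfy*

$$
\Pr\big(A_u=j\mid(A_v)_{v\notin U}\big)\le p_U(u)\qquad\text{for all }u\in U\text{ and all }j.
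$$

*Put $p_U(u)=0$ for $u\notin U$, and suppose that $\mathbb E\,p_U(u)\le\rho$ for every node $u$. Then a system with at most $q$ calls hits a node of $U$ with probability at most $2\sqrt{\rho q}$.*

*Proof.* Charge $p_U(u)$ for each call in $C_u$, and let $X$ be the total charge. The run is independent of $U$, so $\mathbb EX\le\rho q$.

Fix $\theta>0$. Condition on $U$, the coins, all labels, and the locations outside $U$. Consider a second run in which calls in the cells of $U$ are answered by $0$. Descendants of nodes outside $U$ are also outside $U$. All answers in this run are therefore fixed by the conditioning, and its calls form a fixed list.

Take the longest initial part of the list with total charge at most $\theta$. By a union bound, this part contains the location of a node of $U$ with probability at most $\theta$. If it contains none, the true run begins with the same calls and answers. The true run then either stops without hitting $U$, or makes the next call on the list and has $X>\theta$. Hence

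$$
\Pr(U\text{ is hit})\le\theta+\Pr(X>\theta)\le\theta+\rho q/\theta .
$$

Optimizing over $\theta$ proves the lemma. ∎

### B.2 Proof of Theorem 4.1

Let $n=\lfloor L/2\rfloor$. Draw $A$ uniformly from $\{1,\dots,n\}$, and draw independent uniform labels $\sigma_0,\sigma_{n+2},\dots,\sigma_L$. Let $y_A$ be the list of all these labels, and let $y_i=0$ for the other $i\le n$. Put $y_{n+1}=A$ and $y_j=\sigma_j$ for $j\ge n+2$.

The predictor outputs $0$ through position $n+1$. At a later position $j$, it reads $a=z_{n+1}$ and, if $a\in\{1,\dots,n\}$, reads $z_a$. If this token is a list, it outputs the entry indexed by $j$. Otherwise it outputs $0$. It reads at most two tokens, and $M=\{A,n+1\}$.

A forward-only system makes all its calls in $\{1,\dots,n\}$ first, and they return $0$ until $A$ is hit. With $q\le L/5\le n/2$ calls, it misses $A$ with probability at least $1/2$. In that case at least $L-n-1-q>L/6$ of the later labels are never seen. As in Lemma B.1, the probability of guessing any unseen label is at most $0.01$. ∎

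### B.3 Proof of Theorem 4.2

**Parameters.** Let $n=\lfloor L/m\rfloor\ge16$. Let $\Delta=2^\delta$ be the largest power of two not exceeding $\min\{D/2,n/8\}$. Let $w=2^b$ be the largest power of two with $8w^2\le\Delta n$. Then

$$
2\le\Delta\le w\le n/8,\qquad w^2>\frac{\Delta n}{32}\ge\frac{n\min\{D,n\}}{512}.
$$

Since $mn\ge15L/16$, we have $mw\ge\min\{L,\sqrt{mDL}\}/25$. It suffices to treat systems with $q\le mw/400$ calls.

**The forest.** We use $m$ independent copies of one tree. For $a=b,b-1,\dots,\delta$, *level $a$* consists of $2^{b-a}$ paths, called *branches*. Each has $2N_a$ nodes, where $N_a=2^{a-\delta}$. Note that

$$
\delta N_a\ge\delta(1+a-\delta)\ge a. \tag{3}
$$

The single branch of level $b$ starts at the root. For $a>\delta$, the last node of a level-$a$ branch has two children, which start branches of level $a-1$. The last node of a level-$\delta$ branch has $\Delta$ children. Each of these starts a path of $t=\lfloor n/(2w)\rfloor$ nodes, called a *tail*. There are $w$ tails per tree.

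A level-$a$ node has a cell of $2^a$ positions, indexed by *addresses* in $\{0,1\}^a$. Tail nodes have singleton cells. One tree occupies

$$
\sum_{a=\delta}^b2^{b-a}\cdot2N_a\cdot2^a+wt\le\frac{4w^2}{\Delta}+\frac n2\le n
$$

positions. We lay out its cells in order of depth. The tails of all the trees contain

$$
mwt\ge m(n/2-w)\ge3mn/8>L/3 \tag{4}
$$

nodes in total.

**Locations and read sets.** The root has a uniform address. To obtain the address of any other level-$a$ node, append $\delta$ fresh uniform bits to its parent's address and keep the last $a$ bits.

The parent's address has length at most $a+1$, and the child's address determines its last $a-\delta$ bits. Each position is therefore compatible with at most $2\Delta\le D$ positions in the parent's cell. These form its read set. A tail node reads its parent's entire cell, which has at most $\Delta$ positions.

**A random ancestor-closed set.** Choose a tree uniformly, and choose one of its level-$\delta$ branches uniformly. The *spine* is the path from the root to the end of this branch. At each level $a<b$, the spine's branch has one sibling, called the *side branch*. Choose $s_a$ uniformly from $\{N_a+1,\dots,2N_a\}$. Let $U$ consist of the spine and the first $s_a$ nodes of each side branch.

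We now bound what the locations outside $U$ reveal. Tails and other trees reveal nothing. Every remaining node outside $U$ lies strictly below node $s_a$ of some side branch.

Along that branch, number the bits so that node $i$ draws bits $\delta(i-1)+1,\dots,\delta i$. Bits inherited from the spine have nonpositive numbers. The address of node $i$ consists of the bits numbered in $(\delta i-a,\delta i]$. Addresses strictly below node $s_a$ contain only bits with numbers greater than $\delta(s_a+1)-a$, which is positive by (3).

Thus no bit drawn on the spine occurs in an address outside $U$. Moreover, at least $\min\{a,\delta(s_a+1-i)\}$ bits of the address of side node $i\le s_a$ occur in no address outside $U$. All bits are independent, so the first hypothesis of Lemma B.2 holds with

$$
p_U(u)=
\begin{cases}
2^{-a},&u\text{ is on the spine at level }a,\\
2^{-a}+\Delta^{-(s_a+1-i)},&u\text{ is node }i\le s_a\text{ of the side branch at level }a.
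\end{cases}
$$

A fixed level-$a$ node lies on the spine with probability $2^a/(mw)$. It lies on a side branch with at most the same probability. For fixed $i$,

$$
\mathbb E\big[\mathbf 1_{i\le s_a}\Delta^{-(s_a+1-i)}\big]\le\frac1{N_a(\Delta-1)}\le2\cdot2^{-a}.
$$

It follows that

$$
\mathbb E\,p_U(u)\le\frac{2^a}{mw}\big(2^{-a}+2^{-a}+2\cdot2^{-a}\big)=\frac4{mw}.
$$

This bound does not depend on the level. By Lemma B.2, the spine is hit with probability at most $4\sqrt{q/(mw)}\le1/5$.

**Conclusion.** Choose uniformly one of the $\Delta$ tails at the end of the spine. This tail is uniform among all $mw$ tails. It contains an exposed node only if the spine is hit or a call is made inside the tail. The probability of this is at most $1/5+q/(mw)<1/4$.

By Markov's inequality, with probability at least $1/2$, at least half of the tails contain no exposed node. By (4), more than $L/6$ nodes are then unexposed. By Lemma B.1, except with probability $0.01$, the output is wrong at the location of every unexposed node. ∎

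### B.4 Proof of Theorem 4.3

Put $m'=m-1$ and $s=\lceil2(B+1)/m'\rceil$. Then $m's\le2B+m<L/2$. Put $w=\lfloor L/(2m's)\rfloor\ge1$, so that

$$
m'w\ge\frac{mL}{8(2B+m)}.
$$

It suffices to treat systems with $q\le m'w/64$ calls.

The forest has $m'$ *hidden paths*, each with $s$ nodes and cells of size $w$. Each path independently draws one uniform offset in $\{1,\dots,w\}$ and uses it in all its cells. A position reads the same offset in the parent's cell. These paths occupy the first $m'sw\le L/2$ positions. One further path, the *ending*, has singleton cells and fills the remaining positions. There are $m$ roots, and the sensitivity is $1$.

First let the expert be infallible. Apply Lemma B.2 with $U$ a uniformly chosen hidden path, $p_U=1/w$ on $U$, and $\rho=1/(m'w)$. The expected fraction of hidden paths that are hit is at most $1/4$. With probability at least $1/2$, therefore, at least $m's/2\ge B+1$ nodes on hidden paths remain unexposed. If $B=E$, Lemma B.1 completes the proof.

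Now suppose that $B=\Gamma<E$. Let the expert always answer correctly before the ending. In the ending, let it answer correctly if the context has at most $\Gamma$ wrong positions, and answer $0$ otherwise. This expert is $\Gamma$-tolerant.

Modify the system so that it answers its own calls in the ending by $0$. The preceding bound applies to the modified system, and its run leaves the whole ending unexposed. Apply Lemma B.1 to its output and to the at most $L$ contexts of its calls. With probability at least $0.49$, at least $\Gamma+1$ nodes on hidden paths are unexposed and none of these strings guesses an unexposed node.

On this event, every context submitted in the ending has more than $\Gamma$ wrong positions. The true expert also answers $0$, so the original and modified runs coincide. The output is wrong throughout the ending, which has at least $L/2>E$ positions. ∎

### B.5 Proof of Proposition 4.4

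Take $R=200(L^2+T)$. In a hidden forest, replace each record in the target by its label. Define the predictor at the location of a non-root node $u$ to output $\sigma_u$ if the context has the parent's label at the parent's location. In all other cases it outputs $0$. The read sets, blame distributions and teacher-forced errors are unchanged. The vocabulary is now $\{0,\dots,R\}$.

Consider a simulated run in which an evaluation at $A_u$ is answered truthfully if the parent of $u$ is already exposed. All other evaluations are answered by $0$. For Theorem 4.3 with $\Gamma<E$, expert calls in the ending are also answered by $0$, as before.

A system receiving records could carry out this simulation, because a record gives the locations and labels of all the nodes it exposes. The bounds on exposures and guesses in Appendices B.3 and B.4 therefore apply to the simulated run.

An evaluation is answered incorrectly only if it is made at some $A_u$ and its context guesses the currently unexposed parent of $u$. Given the locations and the simulated history, this has probability at most $1/R$. The probability of any incorrect answer is thus at most $T/R<0.01$. This proves the claim for Theorems 4.2 and 4.3.

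For Theorem 4.1, set $y_A=\sigma_0$. At $j\ge n+2$, let the predictor output $\sigma_j$ if $z_{n+1}=A$ and $z_A=\sigma_0$, and $0$ otherwise. The blame remains on position $n+1$ and the position it names, so it reveals nothing about $A$. Answer evaluations by $0$ until $A$ is hit, and apply the same bound. ∎

## C Proof of Theorem 2.4

Deferring every token uses $L$ calls, is forward-only, and makes no errors for any $\Gamma\ge0$. Together with Theorem 4.1, this proves the bounds on $Q_{\rm fwd}$ and shows that $Q\le L$.

Let $B=\min\{E,\Gamma\}$ and $\alpha=\sqrt{mD/L}+12m/(B+1)$. If $\alpha\ge1$, then $Q\le L\le\alpha L$. Otherwise, consider look-back deferral with this $\alpha$ and an infallible expert. By (2), $\Pr(|W|>B)\le1/6$. By Theorem 3.3, the expected number of calls is at most $10\alpha L$, so it exceeds $60\alpha L$ with probability at most $1/6$.

If neither event occurs, the run is unchanged with any $\Gamma$-tolerant expert, and it makes at most $E$ errors. Capping the number of calls at $60\alpha L$ therefore gives

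$$
Q\le60\sqrt{mDL}+\frac{720\,mL}{B+1}.
$$

For the lower bound, the failure probabilities in Theorems 4.2 and 4.3 exceed $1/3$. Since $2B+m\le3\max\{B+1,m\}$, these theorems give

$$
Q\ge\max\Big\{10^{-4}\min\{L,\sqrt{mDL}\},\ \frac1{1536}\min\Big\{L,\frac{mL}{B+1}\Big\}\Big\}
\ge\frac{10^{-4}}2\min\Big\{L,\ \sqrt{mDL}+\frac{mL}{B+1}\Big\}.
$$

This matches the upper bound up to an absolute constant. ∎
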